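\documentclass[a4paper,11pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[colorlinks, linkcolor = blue, citecolor = red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\inner}[2]{\langle #1, #2\rangle}
\newcommand\norm[1]{\|#1\|}

\begin{document}

\title{On the convergence of gradient type projection methods
for nonlinear ill-posed problems: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Leit\~ao and Svaiter
that relaxed projection Landweber methods converge strongly under the
\emph{Tangential Cone Condition} (TCC) with any constant $\eta<1$. The theorem
covers the Landweber, steepest descent and minimal error iterations.

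The proof bounds, in absolute value, the change that one step produces in the
squared distance to a point of smaller residual. The Cauchy property then
follows from a single telescoping display. The case distinctions and the
subsequence of the original proof are not needed, and neither are the
three-point identities and the cross estimate of the classical argument of
Hanke, Neubauer and Scherzer.

A complete proof of the regularization property for noisy data is included.
\end{abstract}

\section{Introduction} \label{sec:intro}

This article simplifies the convergence analysis of the projection methods
introduced by Leit\~ao and Svaiter in \cite{LS18}.

Let $X$, $Y$ be real Hilbert spaces and let $F: D(F)\subset X\to Y$ be a
nonlinear operator. The \emph{inverse problem} is to solve
\begin{equation} \label{eq:ip}
  F(x) \ = \ y \, ,
\end{equation}
given either $y$ itself or a measurement $y^\delta$ with
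\begin{equation} \label{eq:noise}
  \norm{y^\delta-y} \ \le \ \delta \, .
\end{equation}
The methods of \cite{LS18} take a relaxed projection of the current iterate onto
a half-space which, by the TCC, contains the nearby solutions of \eqref{eq:ip}.
The main result there \cite[Theorems~3.3 and~3.4]{LS18} is that, for exact data,
the iterates converge in norm if the relaxation parameters stay away from $2$.
The limit solves \eqref{eq:ip} if they also stay away from $0$, and likewise for
the parameters that give the Landweber \cite{HNS95}, steepest descent and
minimal error \cite{NS95} methods.

The difficult part is norm convergence, and we know of two arguments that apply.
The classical one is due to Hanke, Neubauer and Scherzer
\cite[Theorem~2.3]{HNS95} and remains the standard tool; see
\cite[Theorem~2.3]{CN19}, \cite[Theorem~3.7]{LMS21} and, recently,
\cite[Theorem~3.7]{GLT26}. It selects an iterate of least residual between two
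given ones and compares the three of them through an exact solution. The second
argument, that of \cite{LS18}, telescopes squared distances between iterates. It
requires a subsequence of record residuals and splits into three cases. A further
approach, by Kindermann \cite{Kin17}, allows weaker nonlinearity conditions, but
it relies on a Lipschitz continuous gradient and on decreasing residuals, and
neither is available here.

We borrow the choice of index from \cite{HNS95} and the telescoped quantity from
\cite{LS18}. Our contribution is the observation that a \emph{two-sided} bound on
the increments lets one telescope both backward and forward from that index,
after which the remaining steps of both arguments can be dropped. The resulting
proof has these features:
\begin{itemize}
\item the TCC is invoked once, in an inequality that serves for monotonicity,
  for the Cauchy property and for noisy data;
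\item the Cauchy property is obtained in one display, \eqref{eq:cauchy}, which
  involves no exact solution, no subsequence and no case distinction;
\item no hypothesis is added to those of \cite{LS18}, and no result from the
  literature is used.
\end{itemize}

Section~\ref{sec:assump} contains the assumptions and the basic inequality.
Section~\ref{sec:exact} treats exact data: after the one-step estimate
(Lemma~\ref{lm:step}) we prove the main results (Theorems~\ref{th:sc}
and~\ref{th:lim}) and compare the proof with the earlier ones
(Remark~\ref{rem:compare}). Section~\ref{sec:noisy}, which is not needed for the
main results, treats noisy data. Section~\ref{sec:concl} closes the article.

\section{Assumptions and a preliminary estimate} \label{sec:assump}

Put $F_\delta(x):=F(x)-y^\delta$ and $F_0(x):=F(x)-y$, and let $x_0$ be the
initial guess. Balls may be taken all open or all closed. The hypotheses are
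those of \cite{LS18}.
\begin{description}
\item[A1] $F$ is continuous, and on a ball $B_\rho(x_0)\subset D(F)$ it has a
  Gateaux derivative with $\norm{F'(x)}\le C$, for some $C>0$.
\item[A2] There is $\eta\in[0,1)$ such that, for all $x,z\in B_\rho(x_0)$,
  \[
    \norm{F(z)-F(x)-F'(x)(z-x)} \ \le \ \eta\,\norm{F(z)-F(x)} \, .
  \]
\item[A3] Equation \eqref{eq:ip} has a solution $x^\star\in B_{\rho/2}(x_0)$.
\item[A4] $F$ is of class $C^1$, in the sense of Fr\'echet, on $B_\rho(x_0)$.
\end{description}
Assumption \textbf{A4} enters only in Theorem~\ref{th:reg}.

The following consequence of the TCC is well known; compare
\cite[Proposition~2.1]{LS18} and the stripes of Wald and Schuster
\cite[Section~3]{WS17}.

\begin{proposition} \label{pr:tcc}
  Under \textbf{A1} and \textbf{A2}, for all $x,z\in B_\rho(x_0)$ and
  $\delta\ge0$,
  \[
    \Big| \inner{F'(x)^*F_\delta(x)}{x-z}-\norm{F_\delta(x)}^2 \Big|
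    \ \le \ \eta\norm{F_\delta(x)}^2
            +(1+\eta)\norm{F_\delta(x)}\,\norm{F_\delta(z)} \, .
  \]
\end{proposition}

\begin{proof}
  Write $F'(x)(x-z)-F_\delta(x)=\big[F(z)-F(x)-F'(x)(z-x)\big]-F_\delta(z)$.
  By \textbf{A2} the bracket has norm at most
  $\eta(\norm{F_\delta(x)}+\norm{F_\delta(z)})$. Now take the inner product with
  $F_\delta(x)$.
\end{proof}

\section{Relaxed projection Landweber methods: exact data} \label{sec:exact}

Write $r_k:=\norm{F_0(x_k)}$ and $g_k:=F'(x_k)^*F_0(x_k)$. Given relaxation
parameters $\theta_k\in(0,2)$, the iteration of \cite{LS18} is
\begin{equation} \label{eq:plw}
  x_{k+1}:=x_k-t_k\,g_k \, , \qquad
  t_k:=\begin{cases}
    \theta_k(1-\eta)\,r_k^2/\norm{g_k}^2 , & g_k\ne0, \\
    0, & g_k=0.
  \end{cases}
\end{equation}
The choice $\theta_k\equiv1$ is the projected Landweber (PLW) method. Since
$t_k^2\norm{g_k}^2=\theta_k(1-\eta)\,t_kr_k^2$, expanding the square gives, for
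every $z\in X$,
\begin{equation} \label{eq:Delta}
  \Delta_k(z) \ := \ \norm{x_k-z}^2-\norm{x_{k+1}-z}^2
  \ = \ t_k\big(2\inner{g_k}{x_k-z}-\theta_k(1-\eta)\,r_k^2\big) \, .
\end{equation}

\begin{lemma}[One step] \label{lm:step}
  Assume \textbf{A1} and \textbf{A2}, and let $x_k,z\in B_\rho(x_0)$.
  \begin{enumerate}
  \item If $F_0(z)=0$, then $\Delta_k(z)\ge(2-\theta_k)(1-\eta)\,t_kr_k^2$.
  \item If $\norm{F_0(z)}\le r_k$, then $|\Delta_k(z)|\le 8\,t_kr_k^2$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Proposition~\ref{pr:tcc} gives $\inner{g_k}{x_k-z}\ge(1-\eta)r_k^2$ for
  item~1, and $|\inner{g_k}{x_k-z}|\le2(1+\eta)r_k^2$ for item~2. Insert these in
  \eqref{eq:Delta} and note that $4(1+\eta)+2(1-\eta)\le8$.
\end{proof}

We come to the main results. Theorem~\ref{th:sc} is \cite[Theorem~3.3]{LS18}.
Theorem~\ref{th:lim} is \cite[Theorem~3.4]{LS18}, without the hypothesis $C\le1$
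made there in item~d).

\begin{theorem} \label{th:sc}
  Under \textbf{A1} -- \textbf{A3}, iteration \eqref{eq:plw} is well defined and
  stays in $B_{\rho/2}(x^\star)\subset B_\rho(x_0)$. If $b:=\sup\theta_k<2$, then
  \begin{equation} \label{eq:sum}
    (1-\eta)\sum_{k:\,g_k\ne0}\theta_k\,\frac{r_k^4}{\norm{g_k}^2}
    \ = \ \sum_{k=0}^\infty t_kr_k^2 \ < \ \infty \, ,
  \end{equation}
  and $(x_k)$ converges in norm to a point $\bar x\in B_\rho(x_0)$.
\end{theorem}

\begin{theorem} \label{th:lim}
  Under \textbf{A1} -- \textbf{A3}, the sequence $(x_k)$ converges in norm to a
  solution $\bar x\in B_\rho(x_0)$ of \eqref{eq:ip} in each of the following
  situations:
  \begin{enumerate}
  \item[a)] $\inf\theta_k>0$ and $\sup\theta_k<2$;
  \item[b)] $\eta<1/2$ and
    $\theta_k=(1-\eta)^{-1}\norm{g_k}^4\big/\big(r_k^2\,\norm{F'(x_k)g_k}^2\big)$;
  \item[c)] $\eta<1/2$, $C\le1$ and $\theta_k=(1-\eta)^{-1}\norm{g_k}^2/r_k^2$;
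  \item[d)] $\eta<1/2$ and $\theta_k=(1-\eta)^{-1}$.
  \end{enumerate}
  The formulas in b), c), d) are applied as long as $r_k>0$. They satisfy
  $0<\theta_k\le(1-\eta)^{-1}<2$, and they turn \eqref{eq:plw} into the steepest
  descent, Landweber and minimal error method, respectively.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:sc}]
  By induction, item~1 of Lemma~\ref{lm:step} with $z=x^\star$ gives
  $\norm{x_k-x^\star}\le\norm{x_0-x^\star}$. So the iterates are well defined
  and lie in $B_{\rho/2}(x^\star)\subset B_\rho(x_0)$, as does their limit if it
  exists. Summing the same item gives
  $(2-b)(1-\eta)\sum_k t_kr_k^2\le\norm{x_0-x^\star}^2$, whence \eqref{eq:sum}.

  Given $m<n$, let $\ell$ minimize $r_k$ over $m\le k\le n$. Telescoping from
  $\ell$ in both directions, and using item~2 with $z=x_\ell$, we get
  \begin{equation} \label{eq:cauchy}
  \begin{aligned}
    \tfrac12\norm{x_m-x_n}^2
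    \ &\le \ \norm{x_m-x_\ell}^2+\norm{x_n-x_\ell}^2 \\
    &= \ \sum_{k=m}^{\ell-1}\Delta_k(x_\ell)-\sum_{k=\ell}^{n-1}\Delta_k(x_\ell)
    \ \le \ 8\sum_{k=m}^{n-1}t_kr_k^2 \, .
  \end{aligned}
  \end{equation}
  By \eqref{eq:sum}, $(x_k)$ is a Cauchy sequence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lim}]
  Once $r_k=0$, the iteration remains at the solution $x_k$. While $r_k>0$,
  Proposition~\ref{pr:tcc} gives $\inner{g_k}{x_k-x^\star}>0$, so that
  \[
    0<\norm{g_k}\le Cr_k \, , \qquad
    \norm{g_k}^2=\inner{F_0(x_k)}{F'(x_k)g_k}\le r_k\,\norm{F'(x_k)g_k} \, .
  \]
  Hence in b), c), d) the parameter $\theta_k$ is well defined and lies in
  $(0,(1-\eta)^{-1}]$. The corresponding step sizes are
  \[
    t_k=\frac{\norm{g_k}^2}{\norm{F'(x_k)g_k}^2}\ge\frac1{C^2} \, , \qquad
    t_k=1 \, , \qquad
    t_k=\frac{r_k^2}{\norm{g_k}^2}\ge\frac1{C^2} \, ,
  \]
  and these define the three methods named. In a) we have
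  $t_k\ge(1-\eta)C^{-2}\inf_j\theta_j$. Thus, in all four situations,
  Theorem~\ref{th:sc} gives $x_k\to\bar x\in B_\rho(x_0)$ and \eqref{eq:sum}
  forces $r_k\to0$. By continuity, $F(\bar x)=y$.
\end{proof}

\begin{remark}[Comparison with the earlier proofs] \label{rem:compare}
  The index $\ell$ and the first inequality in \eqref{eq:cauchy} come from the
  argument of \cite{HNS95}. That argument continues in four steps:
  \begin{enumerate}
  \item[(i)] it rewrites $\norm{x_m-x_\ell}^2$ and $\norm{x_n-x_\ell}^2$ by
    three-point identities involving $x^\star$;
  \item[(ii)] it disposes of the resulting squares by the convergence of
    $\norm{x_k-x^\star}$;
  \item[(iii)] it expands $\inner{x_m-x_\ell}{x_\ell-x^\star}$ and
    $\inner{x_n-x_\ell}{x_\ell-x^\star}$ as sums over the steps;
  \item[(iv)] it proves the cross estimate
    $\norm{F'(x_k)(x_\ell-x^\star)}\le3(1+\eta)r_k$, by splitting at $x_k$ and
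    applying the TCC to each part.
  \end{enumerate}
  Here the second line of \eqref{eq:cauchy} replaces all four. It reuses the
  identity \eqref{eq:Delta}, which is needed anyway for monotonicity.

  Summing $\Delta_k(x_\ell)$ is the idea of \cite{LS18}. There $\Delta_k$ is
  bounded only from above, which controls only the iterates that precede
  $x_\ell$. That proof therefore needs arbitrarily large $\ell$ with
  $r_\ell\le r_k$ for all $k\le\ell$. It produces them when $\sum t_k=\infty$ and
  no $r_k$ vanishes, and it treats the other two possibilities separately. With
  the absolute value in Lemma~\ref{lm:step}, the position of $\ell$ between $m$
  and $n$ is irrelevant, and this analysis disappears.
\end{remark}

\section{Regularization: noisy data} \label{sec:noisy}

Let $\delta>0$ and let $y^\delta$ satisfy \eqref{eq:noise}. Fix
$\tau>(1+\eta)/(1-\eta)$ and put
\[
  p_\delta(s):=s\big((1-\eta)s-(1+\eta)\delta\big) \, , \qquad
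  \kappa:=1-\eta-(1+\eta)/\tau>0 \, ,
\]
so that $p_\delta(s)\ge\kappa s^2$ for $s>\tau\delta$. With
$r_k^\delta:=\norm{F_\delta(x_k^\delta)}$,
$g_k^\delta:=F'(x_k^\delta)^*F_\delta(x_k^\delta)$, $x_0^\delta:=x_0$ and
$\theta_k\in(0,2)$, the iteration of \cite{LS18} reads
\begin{equation} \label{eq:plwE}
  x_{k+1}^\delta \ := \ x_k^\delta
  -\theta_k\,\frac{p_\delta(r_k^\delta)}{\norm{g_k^\delta}^2}\,g_k^\delta
  \qquad\text{as long as } r_k^\delta>\tau\delta \, .
\end{equation}
The stopping index $k_*^\delta$ is the first $k$ with $r_k^\delta\le\tau\delta$.
As is done, for instance, in \cite{GLT26}, we continue the sequence as a constant
from that index on.

The two results below are \cite[Theorems~4.3 and~4.5]{LS18}, together with the
stability statement that links them. The proof of the second is omitted in
\cite{LS18}; ours follows the scheme of \cite{HNS95}, which combines stability
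with monotonicity.

\begin{proposition} \label{pr:noisy}
  Under \textbf{A1} -- \textbf{A3}, the sequence $(x_k^\delta)$ is well defined
  and stays in $B_{\rho/2}(x^\star)$, and $\norm{x_k^\delta-z}$ is non-increasing
  in $k$ for every solution $z\in B_\rho(x_0)$ of \eqref{eq:ip}. If all
  $\theta_k$ lie in $[a,b]\subset(0,2)$, then $k_*^\delta$ is finite.
\end{proposition}

\begin{proof}
  Let $x_k^\delta\in B_\rho(x_0)$ and $r_k^\delta>\tau\delta$. Since
  $\norm{F_\delta(z)}\le\delta$, Proposition~\ref{pr:tcc} gives
  $\inner{g_k^\delta}{x_k^\delta-z}\ge p_\delta(r_k^\delta)>0$. So
  $0<\norm{g_k^\delta}\le Cr_k^\delta$, and expanding the square yields
  \begin{equation} \label{eq:monE}
    \norm{x_k^\delta-z}^2-\norm{x_{k+1}^\delta-z}^2
    \ \ge \ \theta_k(2-\theta_k)\frac{p_\delta(r_k^\delta)^2}{\norm{g_k^\delta}^2}
    \ \ge \ \theta_k(2-\theta_k)\Big(\frac{\kappa\tau\delta}{C}\Big)^2 .
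  \end{equation}
  Induction with $z=x^\star$ keeps the iterates in $B_{\rho/2}(x^\star)$, so
  \eqref{eq:monE} holds for all $k<k_*^\delta$. If $\theta_k\in[a,b]$, each step
  lowers $\norm{x_k^\delta-x^\star}^2$ by at least
  $a(2-b)(\kappa\tau\delta/C)^2$, so there are only finitely many steps.
\end{proof}

\begin{theorem} \label{th:reg}
  Assume \textbf{A1} -- \textbf{A4} and fix a sequence $(\theta_k)$ in
  $[a,b]\subset(0,2)$. Let $(x_k)$ be the exact-data iterates and $\bar x$ the
  solution to which they converge. If $\norm{y^{\delta_j}-y}\le\delta_j\to0$,
  then, as $j\to\infty$, we have $x_k^{\delta_j}\to x_k$ for each $k$, and the
  final iterates $u_j:=x^{\delta_j}_{k_*^{\delta_j}}$ converge in norm to
  $\bar x$.
\end{theorem}

\begin{proof}
  The first claim holds for $k=0$; suppose it holds for $k$. If $r_k>0$, then
  $r_k^{\delta_j}>\tau\delta_j$ for large $j$, and $g_k^{\delta_j}\to g_k\ne0$ by
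  \textbf{A4}. Letting $j\to\infty$ in \eqref{eq:plwE} gives
  $x_{k+1}^{\delta_j}\to x_{k+1}$. If $r_k=0$, then $x_{k+1}=x_k$ is a solution,
  and Proposition~\ref{pr:noisy} gives
  $\norm{x_{k+1}^{\delta_j}-x_{k+1}}\le\norm{x_k^{\delta_j}-x_k}\to0$.

  The sequence $(x_k^{\delta_j})_k$ is eventually equal to $u_j$. Hence
  Proposition~\ref{pr:noisy} with $z=\bar x$ gives
  $\norm{u_j-\bar x}\le\norm{x_k^{\delta_j}-\bar x}$ for every $k$. Therefore
  $\limsup_j\norm{u_j-\bar x}\le\norm{x_k-\bar x}$, and we let $k\to\infty$.
\end{proof}

\begin{remark}[Parameters that depend on the data]
  The proof is unchanged if the $j$th run uses its own parameters
  $\theta_k^j\in[a,b]$, provided that $\theta_k^j\to\theta_k$ whenever
  $x_k^{\delta_j}\to x_k$ and $r_k>0$. It also covers the Landweber iteration
  with $C\le1$, $\eta<1/2$ and $\tau>2(1+\eta)/(1-2\eta)$. In that case
  $\kappa>1/2$, and the parameter $\norm{g_k^\delta}^2/p_\delta(r_k^\delta)$ is
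  at most $1/\kappa<2$. The middle term of \eqref{eq:monE} equals
  $2p_\delta(r_k^\delta)-\norm{g_k^\delta}^2\ge(2\kappa-1)\tau^2\delta^2$, so
  $k_*^\delta$ is finite, and $\bar x$ is supplied by Theorem~\ref{th:lim}~c).
\end{remark}

\section{Conclusions} \label{sec:concl}

The convergence theorem of Leit\~ao and Svaiter follows from the identity
\eqref{eq:Delta}, evaluated at two points:
\begin{itemize}
\item at a solution, it shows that the series $\sum t_kr_k^2$ converges;
\item at the iterate of least residual between $x_m$ and $x_n$, it bounds
  $\norm{x_m-x_n}^2$ by $16$ times the corresponding block of that series.
\end{itemize}
Neither step uses the continuity of $F$ or the uniform bound $C$. For exact data
these serve only in Theorem~\ref{th:lim}, where the limit is identified as a
solution.

\end{document}
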